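\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Large Deviations and UP/DOWN Transitions of Strongly Coupled Noiseless Particles on Directed Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how likely the disorder of a network is to drive a strongly coupled particle system away from its mean-field behavior, with no help from noise. The $N$ particles have Lipschitz intrinsic dynamics preserving a compact convex set. They sit on a sparse directed Erd\H{o}s--R\'enyi graph whose mean degree $d$ diverges at any rate. The coupling is linear, diffusive and normalized by the in-degree. Its strength $J$ diverges, subject to $J\log J=o(N)$ and $d^{-1}\log J\to\beta<1$. We show that, outside an event of superexponentially small probability, the mean of the particles follows one forced differential equation, with a residual that is small uniformly over all time. The forcing comes from the few particles that have almost no afferent edges. We deduce a sample path Large Deviation Principle at speed $Nd/J$, whose rate function charges for the strength of the forcing and not for its duration. For scalar bistable particles whose initial distribution has the UP state in its support, we find the exact exponent of the probability that the network \emph{ever} passes from DOWN to UP. For the cubic nonlinearity with threshold $\xi$ and initial mean at most $\xi/2$, this probability is $(2-\beta)^{-(\xi^2/4+o(1))Nd/J}$.
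\end{abstract}

\section{Rare Transitions in Disordered Networks}

A large network can be displaced from a stable state by noise, or because its wiring is atypical. The first mechanism is the subject of the Freidlin--Wentzell theory \cite{FW} and its mean-field version \cite{DG}. Large Deviations identify the route of escape, and the escape rate is set by the height of an energy barrier. In this paper we develop a corresponding theory for the second mechanism, in the case of strong diffusive coupling.

The question comes from MacLaurin \cite{M}, who asks how far the disorder of the connections can account for neural phenomena such as UP/DOWN transitions. He formulates a Large Deviation Principle (LDP) on a fixed time interval for noiseless particles on a sparse random graph, with each input divided by the number of afferent edges. He also observes that depriving a vertex of almost all of its afferent edges has a bounded cost on the exponential scale. That observation is our starting point, although our proofs use none of the results of \cite{M}. An LDP on a fixed interval cannot decide whether a transition ever occurs. The graph is sampled only once, so a defect that is invisible up to time $T$ goes on acting afterwards.

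The other Large Deviations results that we know of for dynamics on random graphs also concern a fixed time interval and a fixed coupling. For diffusions on graphs of diverging degree, the rate function is that of the complete graph or of the averaged model \cite{CDG,OR}. Dupuis and Medvedev \cite{DM} treat noiseless systems on dense graphs. For bounded mean degree there are LDPs in the local topology \cite{BC,RY}, which have been applied to interacting diffusions \cite{BOPR}. Long time intervals are considered in \cite{Cop}, where it is shown that noisy oscillators typically stay near their mean-field limit. It is also well understood that pacemakers or stubborn agents, once placed in a network, can control it \cite{KM,GJ,ACFO}. We show that they are the only mechanism available at the relevant exponential scale, and we compute the probability that they arise by chance.

The answer differs from the one for noise. Let the intrinsic dynamics $\dot u=G(u)$ have stable states $0$ and $1$, separated by a threshold $\xi$. Under weak white noise this equation leaves $0$ with probability one, at a rate governed by the integral $\int_0^\xi|G|$. A noiseless network most likely never leaves. The probability that it does is governed by the \emph{maximum} of $|G(x)|/(1-x)$, because a permanent forcing need only overcome the strongest resistance on its way. When $\beta=0$, each edge that carries the forcing costs a factor of $1/2$. The reason is that a typical vertex meets about $2d$ edges, and it is a pacemaker if all of them point outwards.

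Our method is to reduce the $N$ equations to one, uniformly in time. We remove $O(N/J)$ irregular vertices, and show that the others synchronize, using a spectral estimate in the style of Kahn and Szemer\'edi \cite{FKS} and Feige and Ofek \cite{FO}. The main difficulty is that a directed coupling does not conserve the mean, and the resulting error is multiplied by $J$. The mean should be weighted by the stationary distribution of the graph. The typical behavior of this distribution is known \cite{CF,BCS}, but we need control in the Large Deviations regime and for slowly diverging degree. We therefore replace it by a PageRank vector with an upper obstacle. This is bounded by construction, and we prove that it touches the obstacle at only $O(N/J)$ vertices.

Section \ref{sec:results} contains the three main theorems: the reduction, the LDP, and the application to UP/DOWN transitions. In Section \ref{sec:app} we derive the applications from the first two theorems, and we note that they depend on the graph being directed. The first two theorems are proved in Section \ref{sec:main}.

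\subsection{Notation}

The particles are indexed by $I_N=\{1,\dots,N\}$. We write $w_{ij}=1$ if $i$ receives an input from $j$, and $w_{ij}=0$ otherwise. For $X,Y\subseteq I_N$, put
\[
\kappa_i=\sum_j w_{ij},\qquad \sigma_j=\sum_i w_{ij},\qquad \sigma(Y)=\sum_{j\in Y}\sigma_j,\qquad e(X,Y)=\sum_{i\in X,\,j\in Y}w_{ij}.
\]
Thus $\kappa_i$ counts afferent edges and $\sigma_j$ counts efferent edges. The Euclidean norm and the associated operator norm are written $\norm{\cdot}$. The indicator vector of $X$ is $\one_X$, and $\one=\one_{I_N}$, $\Pi=N^{-1}\one\one^\tr$. The space $\mathcal{C}([0,\infty),\RR^q)$ carries the topology of uniform convergence on bounded intervals.

\section{Statement of Problem and Main Results}\label{sec:results}

Let $w_{ii}=1$, and let $\{w_{ij}\}_{i\ne j}$ be independent with $\PP(w_{ij}=1)=\rho$. The particles $u_i(t)\in\RR^q$ evolve according to
\begin{equation}\label{eq:dyn}
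\frac{du_i}{dt}=G(u_i)+\frac{J}{\kappa_i}\sum_{j\in I_N}w_{ij}(u_j-u_i).
\end{equation}
This is the model of \cite{M}, with constant connection probabilities and diffusive interaction. We write $\bar u=N^{-1}\sum_iu_i$ for the mean.

The function $G:\RR^q\to\RR^q$ is Lipschitz, and its flow $\phi_t$, $t\geq0$, maps a compact convex set $\mathcal{D}$ into itself. By convexity, \eqref{eq:dyn} then preserves $\mathcal{D}^N$. The initial conditions are non-random, and their empirical measure converges weakly to a measure $\lambda$ with support $\mathcal{K}\subseteq\mathcal{D}$ and mean $\bar\lambda$. We assume that every $u_i(0)$ lies in $\mathcal{K}$. These requirements are met when, as in \cite{M}, $u_i(0)\in\mathcal{D}$ is a continuous function of evenly spaced positions on a ring.

Both $\rho$ and $J$ depend on $N$. Writing $d=N\rho$ and $n=N/J$, we assume throughout that
\begin{equation}\label{eq:scaling}
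\rho\to0,\qquad d\to\infty,\qquad J\to\infty,\qquad \frac{J\log J}{N}\to0,\qquad \frac{\log J}{d}\to\beta\in[0,1).
\end{equation}
The speed of the Large Deviations is $nd=N^2\rho/J$.

Let $\delta\in(0,1)$ be small enough that $\ell:=1-\delta+\delta\log\delta>\beta$. Note that $\ell\to1$ as $\delta\to0$. Define the set of \emph{pacemakers} and their total strength by
\[
R=\{j\in I_N:\kappa_j\le\delta d\},\qquad M=\frac{\sigma(R)}{nd}.
\]
In the first theorem, one event serves for all times and all initial conditions.

\begin{theorem}\label{thm:red}
Let $\epsilon>0$. There are events $\mathcal{G}_N$, determined by the graph, with $(nd)^{-1}\log\PP(\mathcal{G}_N^c)\to-\infty$, on which every solution of \eqref{eq:dyn} in $\mathcal{D}^N$ has the following two properties.

\noindent(i) For all $t\ge\epsilon$, $\ \sum_{i\notin R}\norm{u_i(t)-\bar u(t)}^2\le\epsilon n$.

\noindent(ii) There is a Lipschitz path $c$ with $\sup_{t\ge0}\norm{c(t)-\bar u(t)}\le\epsilon$ such that, for almost every $t\ge0$,
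\begin{equation}\label{eq:red}
\Big\|\dot c-G(c)-\frac1{nd}\sum_{j\in R}\sigma_j\,(u_j-c)\Big\|\le\epsilon.
\end{equation}
Furthermore, for every $m>0$,
\begin{equation}\label{eq:tail}
\limsup_{N\to\infty}\,(nd)^{-1}\log\PP(M\ge m)\le-m\log(1+\ell-\beta).
\end{equation}
\end{theorem}

To state the LDP we must describe the signals that pacemakers can emit. Pacemakers with no inputs follow the flow of $G$, so their averages lie in
\[
\mathcal{Y}_0=\Big\{t\mapsto\int\phi_t(z)\,\gamma(dz)\;:\;\gamma\text{ is a probability measure on }\mathcal{K}\Big\}.
\]
Pacemakers can also drive one another. Consider all finite weighted networks
\begin{equation}\label{eq:net}
\dot z_a=G(z_a)+\sum_{b\ne a}r_{ab}(z_b-z_a),\qquad z_a(0)\in\mathcal{K},\qquad r_{ab}\ge0.
\end{equation}
Let $\mathcal{Y}_1$ be the weak-$*$ closed convex hull, in $L^\infty([0,\infty),\RR^q)$, of all of their trajectories $z_a$. The sets $\mathcal{Y}_0\subseteq\mathcal{Y}_1$ are weak-$*$ compact and metrizable. For $m_0,m_1\ge0$, $y_0\in\mathcal{Y}_0$ and $y_1\in\mathcal{Y}_1$, let $\Psi(m_0,y_0,m_1,y_1)$ be the solution of
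\begin{equation}\label{eq:Psi}
\dot c=G(c)+m_0(y_0-c)+m_1(y_1-c),\qquad c(0)=\bar\lambda.
\end{equation}
The map $\Psi$ is continuous. Indeed, along a convergent sequence of parameters the solutions are locally equi-Lipschitz, and any limit point solves the integrated form of the limiting equation. Define, with $\min\emptyset=\infty$,
\begin{equation}\label{eq:H}
H(c)=\min\big\{m_0\log(2-\beta)+m_1\log2\;:\;c=\Psi(m_0,y_0,m_1,y_1)\big\}.
\end{equation}
The level sets of $H$ are compact, being continuous images of compact sets.

\begin{theorem}\label{thm:ldp}
For closed $F$ and open $O$ in $\mathcal{C}([0,\infty),\RR^q)$,
\begin{align}
\limsup_{N\to\infty}\,(nd)^{-1}\log\PP(\bar u\in F)&\le-\inf_{c\in F}H(c),\label{eq:ub}\\
\liminf_{N\to\infty}\,(nd)^{-1}\log\PP(\bar u\in O)&\ge-\inf_{c\in O}H(c).\label{eq:lb}
\end{align}
\end{theorem}

When $G=0$, multiplying the coupling by $J$ is the same as multiplying time by $J$. Theorem \ref{thm:ldp} then describes the consensus dynamics, at unit coupling, over times of order $J$.

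\begin{corollary}\label{cor:cons}
Suppose that $G=0$ and $\beta=0$, and let $\hat{\mathcal{K}}$ be the convex hull of $\mathcal{K}$. For absolutely continuous $c$ with $c(0)=\bar\lambda$,
\[
H(c)=\log2\cdot\min\big\{m\ge0:\dot c(t)\in m\big(\hat{\mathcal{K}}-c(t)\big)\text{ for almost every }t\big\}.
\]
For all other paths $H(c)=\infty$.
\end{corollary}

Thus an essential supremum of the velocity takes the place of the Freidlin--Wentzell action integral.

\subsection{UP/DOWN Transitions in Bistable Networks}

Now let $q=1$ and $\mathcal{D}=[0,1]$. Suppose that $G(0)=G(1)=0$, that $G<0$ on $(0,\xi)$ and that $G>0$ on $(\xi,1)$. We assume that $\bar\lambda<\xi$, so that the mean-field limit relaxes to the DOWN state $0$. We also assume that the UP state $1$ belongs to $\mathcal{K}$. Fix $\xi'\in(\xi,1)$, and define the transition time $\tau_N=\inf\{t:\bar u(t)\ge\xi'\}$. Let
\[
m(\infty)=\max_{\bar\lambda\le x\le\xi}\frac{-G(x)}{1-x}.
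\]
For $0<T<\infty$, let $m(T)$ be the unique $m>m(\infty)$ such that
\begin{equation}\label{eq:mT}
\int_{\bar\lambda}^{\xi'}\frac{dx}{G(x)+m(1-x)}=T.
\end{equation}

\begin{theorem}\label{thm:updown}
Under these assumptions and \eqref{eq:scaling}, for every $T\in(0,\infty]$,
\begin{equation}\label{eq:updown}
\lim_{N\to\infty}\frac{J}{N^2\rho}\log\PP(\tau_N<T)=-m(T)\log(2-\beta).
\end{equation}
If instead $J$ is held fixed while $\rho\to0$ and $N\rho\to\infty$, then
\begin{equation}\label{eq:fixedJ}
\lim_{J\to\infty}\ \limsup_{N\to\infty}\Big|\frac{J}{N^2\rho}\log\PP(\tau_N<\infty)+m(\infty)\log2\Big|=0.
\end{equation}
\end{theorem}

For $G(x)=x(1-x)(x-\xi)$ and $\bar\lambda\le\xi/2$, one finds that $m(\infty)=\xi^2/4$. The exponent vanishes as $\beta\to1$. This is the point at which $n$ becomes comparable, on the exponential scale, to the typical number $Ne^{-(1+o(1))d}$ of vertices without inputs.

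\section{Proof of Theorem \ref{thm:updown} and Corollary \ref{cor:cons}}\label{sec:app}

In this section we assume Theorems \ref{thm:red} and \ref{thm:ldp}.

\begin{proof}[Proof of Theorem \ref{thm:updown}]
Let $c_m$ solve $\dot c=G(c)+m(1-c)$ with $c(0)=\bar\lambda$. If $m\le m(\infty)$, then $c_m$ never reaches $\xi'$. If $m>m(\infty)$, it crosses $\xi'$ at the time given by the integral in \eqref{eq:mT}. This integral is continuous and strictly decreasing in $m$, and tends to $0$ as $m\to\infty$. It diverges as $m\downarrow m(\infty)$, since the limiting denominator is Lipschitz and has a zero. Hence $m(T)$ is well defined.

The constant path $1$ lies in $\mathcal{Y}_0$, so $H(c_m)\le m\log(2-\beta)$. For $m>m(T)$, the path $c_m$ belongs to the open set $\{c:c(t)>\xi'\text{ for some }t<T\}$. The lower bound in \eqref{eq:updown} thus follows from \eqref{eq:lb}.

If $c$ solves \eqref{eq:Psi}, then $c\le c_{m_0+m_1}$ by comparison, because $y_0,y_1\le1$. For finite $T$, therefore, $H\ge m(T)\log(2-\beta)$ on the closed set $\{c:\max_{t\le T}c(t)\ge\xi'\}$. The upper bound follows from \eqref{eq:ub}.

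For $T=\infty$ we use Theorem \ref{thm:red}. Let $0<m<m(\infty)$. We can choose $x_0\in(\bar\lambda,\xi)$ and $\epsilon>0$ such that $\bar\lambda+2\epsilon<x_0<\xi'-\epsilon$, and such that $G(x)+m(1-x)+\epsilon<0$ for $x$ near $x_0$. On the event $\mathcal{G}_N\cap\{M<m\}$, the path in \eqref{eq:red} starts below $x_0$ for large $N$, and it is decreasing whenever it is near $x_0$. It never exceeds $x_0$, and so $\tau_N=\infty$. Hence
\[
\PP(\tau_N<\infty)\le\PP(\mathcal{G}_N^c)+\PP(M\ge m).
\]
Now apply \eqref{eq:tail}, and let $\delta\to0$ and $m\to m(\infty)$.

If \eqref{eq:fixedJ} were false, there would be $J_k\to\infty$, and $N_k$ increasing as fast as we please, along which the expression stays away from zero. Put $J=J_k$ for $N_k\le N<N_{k+1}$. For sufficiently rapid growth of $N_k$ this satisfies \eqref{eq:scaling} with $\beta=0$, which contradicts \eqref{eq:updown}.
\end{proof}

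\begin{proof}[Proof of Corollary \ref{cor:cons}]
When $\beta=0$ the two forcing terms in \eqref{eq:Psi} have the same price, and they can be merged because $\mathcal{Y}_1$ is convex and contains $\mathcal{Y}_0$. It suffices to show that $\mathcal{Y}_1$ consists of all measurable functions with values in $\hat{\mathcal{K}}$. Solutions of \eqref{eq:net} stay in $\hat{\mathcal{K}}$, which gives one inclusion.

Conversely, let $y$ be a $\mathcal{K}$-valued step function that is constant on $[T,\infty)$. Take the chain $\dot z_k=r(z_{k+1}-z_k)$ for $0\le k<\lceil rT\rceil$, with its last node constant and $z_k(0)=y(k/r)$. Then $z_0(t)$ is the expectation of $y(\mathcal{N}/r)$, where $\mathcal{N}$ is Poisson with mean $rt$. This tends to $y(t)$ at continuity points as $r\to\infty$, so $y\in\mathcal{Y}_1$. Convex combinations of such functions are weak-$*$ dense among the $\hat{\mathcal{K}}$-valued functions.
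\end{proof}

\paragraph{Undirected graphs.} The factor $1/J$ in the speed is due to the directions of the edges. Suppose instead that $w_{ij}=w_{ji}$, in the setting of Theorem \ref{thm:updown}. Given $\zeta>0$, Bernstein's inequality and a union bound show that $|e(X,Y)-\rho|X||Y||\le\zeta Nd$ for all $X,Y$, except with probability $e^{-\gamma Nd}$ for some $\gamma=\gamma(\zeta)>0$. The coupling now conserves $c=\sum\kappa_iu_i/\sum\kappa_i=\bar u+O(\zeta)$. The variance $V=(Nd)^{-1}\sum\kappa_i(u_i-c)^2$ obeys
\[
\dot V=O(1)-2JV+\frac{2J}{Nd}\sum_{i,j}w_{ij}(u_i-c)(u_j-c)=O(1)-2JV+O(J\zeta).
\]
Hence $\dot c=G(c)+O(e^{-Jt}+\zeta^{1/2}+J^{-1/2})$. For small $\zeta$ the barrier argument above applies, and $\PP(\tau_N<\infty)\le e^{-\gamma Nd}$ with $\gamma$ independent of $J$.

\section{Proof of Theorems \ref{thm:red} and \ref{thm:ldp}}\label{sec:main}

Fix an arbitrary constant $A\ge1$. We construct events whose complements have probability $O(e^{-And})$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $A$ and $\delta$. They are uniform over the graphs in these events, over solutions in $\mathcal{D}^N$, and over the indicated range of times. We write $\Delta$ for the diameter of $\mathcal{D}$, and we always take $N$ to be large.

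We use three elementary estimates. First, since $\binom Nk\le J^kn^k/k!$,
\begin{equation}\label{eq:count}
\#\{X\subseteq I_N:|X|\le s\}\le J^se^n.
\end{equation}
For fixed $\gamma>0$ and $s=\lceil\gamma n\rceil$ this is at most $e^{\gamma nd}$, because $\beta<1$. Second, if $\Sigma$ is a sum of independent $[0,B]$-valued variables and $\mathbb{E}\Sigma\le\mu$, then Chernoff's inequality gives
\begin{equation}\label{eq:chernoff}
\PP(\Sigma\ge x)\le(e\mu/x)^{x/B}.
\end{equation}
Third, if $\Sigma$ is binomial with parameters $(1-o(1))N$ and $\rho$, then
\begin{equation}\label{eq:bin}
\PP(\Sigma\le\delta d)\le e^{-(\ell-o(1))d},\qquad\PP(\Sigma\ge4d-1)\le e^{-2d}.
\end{equation}

\subsection{The Regular Part of the Graph}

\begin{lemma}\label{lem:graph}
There are a constant $C\ge A$ and events $\Omega_N$ with $\PP(\Omega_N^c)\le e^{-And}$, on which there is a set $S\supseteq R$ with $|S|\le Cn$ and the following properties. Write $U=I_N\setminus S$.

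\noindent(a) For $i\in U$, $\ \delta d<\kappa_i\le4d$ and $\sigma_i\le4d$.

\noindent(b) $\sigma(S)=O(nd)$. Also $\sigma(Y)=o(nd)$ whenever $|Y|=o(n)$.

\noindent(c) $e(X,X)=o(nd)$ whenever $|X|=O(n)$.

\noindent(d) $\norm{d^{-1}W_U-\Pi}=o(1)$, where $W_U$ is the matrix $(w_{ij})$ with the rows and columns in $S$ set to zero.
\end{lemma}

\begin{proof}
Let $S_1$ be the set of vertices violating the bounds in (a). The rows of $(w_{ij})$ are independent. By \eqref{eq:count} and \eqref{eq:bin}, the probability that at least $s$ of them violate these bounds is at most $e^{n-(\ell-\beta-o(1))ds}$. The same holds for the columns. For large $C$, therefore, $|S_1|\le(C-1)n$ except with probability $e^{-2And}$. By \eqref{eq:count} and \eqref{eq:chernoff}, there is a constant $C'$ such that $\sigma(Y)\le C'nd$ for all $|Y|\le Cn$, again except with probability $e^{-2And}$.

Next let $\eta\in(0,1)$. We claim that for small enough $\zeta=\zeta(\eta)<\eta$, each of the following fails with probability at most $e^{-2And}$:
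\begin{align}
|e(X,Y)-\rho|X||Y||&\le\zeta^4Nd&&\text{for all }X,Y,\label{eq:g1}\\
\sigma(Y)&\le\eta nd&&\text{for all }|Y|\le\zeta n,\label{eq:g2}\\
e(X,X)&\le\eta d\max\{|X|,n\}&&\text{for all }|X|\le\zeta N.\label{eq:g3}
\end{align}
The loops are negligible in all three, since $d\to\infty$. By Bernstein's inequality, \eqref{eq:g1} fails with probability at most $4^Ne^{-\gamma Nd}$ for some $\gamma>0$, and $N/n\to\infty$. By \eqref{eq:chernoff}, \eqref{eq:g2} fails with probability at most $e^{\zeta nd}(2e\zeta/\eta)^{\eta nd/2}$. For \eqref{eq:g3}, it suffices that no set of size $s\in[n,\zeta N]$ spans $\eta ds/4$ edges other than loops. For a given $s$ and small $\zeta$, this fails with probability at most
\[
\Big(\frac{eN}{s}\Big)^s\Big(\frac{4es}{\eta N}\Big)^{\eta ds/4}\le\Big(\frac sN\Big)^{\eta ds/9}.
\]
In this range $s\log(N/s)\ge\max\{s,n\log J\}$, so the sum over $s$ is at most $\exp(-\eta nd\log J/18)$. This proves the claim.

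Let $\Omega_N$ be the event that the bounds of the first paragraph hold, and that \eqref{eq:g1}--\eqref{eq:g3} hold for $\eta=1/2,\dots,1/k_N$. We let $k_N\to\infty$ so slowly that $\PP(\Omega_N^c)\le e^{-And}$ and $2n\le\zeta N$ for each of these values. This gives (c) and the second part of (b). From now on $\eta=1/k_N$.

Call $X$ \emph{dense} if $|X|\le\zeta N$ and $e(X,X)>\eta d|X|$. By \eqref{eq:g3}, a dense set has fewer than $n$ elements, so a union of two disjoint dense sets is dense. Let $S_2$ be a dense set of maximal size, or the empty set if there is none, and put $S=S_1\cup S_2$. Then (a) and (b) hold, and $U$ contains no dense set.

To prove (d), let $x,y$ be unit vectors supported on $U$. Put $z_i=\max\{|x_i|,|y_i|\}$, so that $\sum z_i^2\le2$, and let
\[
X=\{i:z_i^2>2/(\zeta N)\},\qquad X'=\{i:z_i^2>2/(\zeta^3N)\}.
\]
Then $|X|\le\zeta N$ and $|X'|\le\zeta^3N$. We bound $\sum_{i,j}(w_{ij}-\rho)x_iy_j$ in four parts.

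The pairs with $i,j\notin X'$ contribute at most $8\zeta d$, by \eqref{eq:g1}. Among the other pairs, the terms containing $\rho$ contribute at most $2\rho\sqrt{2|X'|}\sqrt{2N}\le4\zeta d$. An edge between $i\in X'$ and $j\notin X$, in either direction, has $z_iz_j\le\zeta z_i^2$. By (a), such edges contribute at most $16\zeta d$.

The remaining edges lie within $X$. No subset of $X$ is dense, so every nonempty subset has a vertex that meets at most $2\eta d$ of its edges. Removing such vertices one at a time, we assign each edge to one of its endpoints, with at most $2\eta d$ edges assigned to each vertex. For an edge assigned to $i$ we use $2z_iz_j\le\eta^{-1/2}z_i^2+\eta^{1/2}z_j^2$. These edges therefore contribute at most $10\sqrt\eta\,d$.

Altogether $\norm{W_U-\rho\one_U\one_U^\tr}=O(\sqrt\eta\,d)$. Since $|S|=o(N)$, this proves (d).
\end{proof}

\subsection{An Almost Invariant Weight}

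Let $P_{ij}=w_{ij}/\kappa_i$, and let $Q$ be $P$ with the rows and columns in $S$ set to zero. Put $g_i=\sum_{j\in S}P_{ij}$ for $i\in U$, and $g_i=0$ on $S$. On $\Omega_N$,
\begin{equation}\label{eq:g}
\sum_ig_i=O(n),\qquad\norm{g}^2=o(n).
\end{equation}
The first bound follows from (a) and (b). For the second, fix $\eta>0$. The set $X=\{i:g_i>\eta\}$ has size $O(n)$, so $\sum_{i\in X}g_i\le e(X,S)/(\delta d)=o(n)$ by (c). Hence $\norm g^2\le\eta\sum g_i+o(n)$, and $\eta$ is arbitrary.

We need a version of $Q$ that depends only on the edges within $U$. For any $X\subseteq I_N$ and $i,j\notin X$, define
\[
\kappa_i^X=\max\{e(\{i\},I_N\setminus X),\,\delta d\},\qquad Q^X_{ij}=w_{ij}/\kappa^X_i,
\]
and let the other entries of $Q^X$ be zero. This matrix is substochastic. For $i\in U$ we have $1-g_i\le\kappa_i^S/\kappa_i\le1$. Applying (d) to the vector $\one$ gives the first of the estimates
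\begin{equation}\label{eq:Q}
\sum_{i\in U}\big(d/\kappa_i^S-1\big)^2=o(N),\qquad\norm{Q^S-\Pi}=o(1),\qquad\norm{Q-\Pi}=o(1).
\end{equation}
The other two follow from (d), since $Q^S$ and $Q$ both have the form $d^{-1}DW_U$ with $D$ diagonal, bounded, and such that $\norm{D\Pi-\Pi}=N^{-1/2}\norm{D\one-\one}=o(1)$.

\begin{lemma}\label{lem:weight}
There are a constant $B$ and events $\Omega_N'\subseteq\Omega_N$ with $\PP(\Omega_N\setminus\Omega_N')\le2e^{-And}$, on which there is a vector $p\in[0,B]^N$, vanishing on $S$, such that
\begin{equation}\label{eq:p}
\norm{p-\one}^2=o(N),\qquad\norm{Q^\tr p-p}^2=O(n),\qquad\sum_{j\in S}\Big|d\sum_{i\in U}p_iP_{ij}-\sigma_j\Big|=o(nd).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=\lceil Cn\rceil$ and $\alpha=8\sqrt{s/N}$, so that $\alpha\to0$. Choose $B\ge1$ such that $(2e/(B\delta))^{\delta/2}\le e^{-3}$. For $X\subseteq I_N$, define a map on nonnegative vectors by
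\[
\Gamma^X(v)=\min\big\{B,\ \alpha\one_{I_N\setminus X}+(1-\alpha)(Q^X)^\tr v\big\},
\]
the minimum being taken in each coordinate. It is monotone, and it is a contraction in $\ell^1$. Its fixed point $p^X$ vanishes on $X$, has entries in $[0,B]$, and satisfies $\sum_ip^X_i\le N$. Moreover $p^X$ depends only on the edges within $I_N\setminus X$. We take $p=p^S$.

\emph{Step 1: fewer than $s$ coordinates of $p$ equal $B$.} Let $X,Y$ be fixed disjoint sets with $|X|\le s$ and $|Y|=s$. Conditioning on the edges within $I_N\setminus(X\cup Y)$ and using \eqref{eq:chernoff} with $\mu=sd$, we find that
\begin{equation}\label{eq:cavity}
\sum_{i\notin X\cup Y}\ \sum_{j\in Y}p_i^{X\cup Y}w_{ij}<\tfrac12B\delta sd
\end{equation}
except with probability $e^{-3sd}$. There are at most $e^{2sd}$ such pairs. After discarding an event of probability $e^{-And}$, we may assume that \eqref{eq:cavity} holds for all of them.

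Suppose that $p=B$ on a set $Y\subseteq U$ of size $s$. Let
\[
h=B\sum_{k\ge0}(1-\alpha)^k\big((Q^S)^\tr\big)^k\one_Y,\qquad\text{so that}\qquad h=B\one_Y+(1-\alpha)(Q^S)^\tr h.
\]
The vector $v=p^{S\cup Y}+h$ satisfies $\Gamma^S(v)\le v$. On $Y$ this is because $h\ge B$. Off $Y$ it is because $Q^S_{ij}\le Q^{S\cup Y}_{ij}$ for $i,j\notin S\cup Y$, and $\min\{B,x+x'\}\le\min\{B,x\}+x'$ for $x'\ge0$. Iterating $\Gamma^S$ gives $p\le p^{S\cup Y}+h$. Since $p_j=B\ge1$ forces $((Q^S)^\tr p)_j\ge B$, summing over $j\in Y$ yields
\begin{equation}\label{eq:contact}
Bs\le\langle p^{S\cup Y},Q^S\one_Y\rangle+\langle h,Q^S\one_Y\rangle.
\end{equation}
The first term is less than $Bs/2$, by \eqref{eq:cavity}. To bound the second, write $Q^S=\Pi+E$, so that
\[
(Q^S)^k=E^k+\sum_{l=0}^{k-1}(Q^S)^{k-1-l}\,\Pi E^l.
\]
The vector $\Pi E^l\one_Y$ is a multiple of $\one$, with coefficient at most $\norm E^l\sqrt{s/N}$ in modulus. As $Q^S$ is substochastic and $\norm E=o(1)$, it follows that $\langle\one_Y,(Q^S)^k\one_Y\rangle\le s(\norm E^k+2\sqrt{s/N})$. Hence
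\[
\langle h,Q^S\one_Y\rangle\le Bs\big(2\norm E+2\alpha^{-1}\sqrt{s/N}\big)=Bs\big(\tfrac14+o(1)\big).
\]
This contradicts \eqref{eq:contact}.

\emph{Step 2: the first two estimates in \eqref{eq:p}.} Write
\begin{equation}\label{eq:overflow}
p=\alpha\one_U+(1-\alpha)(Q^S)^\tr p-f.
\end{equation}
By Step 1, $f$ has fewer than $s$ nonzero entries. By (a), they lie in $[0,1+4B/\delta]$. For $i\in U$, the $i$th row sum of $Q^S$ is at least $1-g_i$. Summing the coordinates of \eqref{eq:overflow} therefore gives
\[
0\le\alpha\Big(|U|-\sum_ip_i\Big)\le B\sum_ig_i+\sum_if_i=O(n).
\]
Since $n/\alpha=o(N)$, we obtain $\Pi p=(1-o(1))\one$. Now \eqref{eq:overflow} and \eqref{eq:Q} give $\norm{p-\one}^2=o(N)$. They also give $\norm{(Q^S)^\tr p-p}=O(\alpha\sqrt N)+\norm f=O(\sqrt n)$. Finally, $(Q^S-Q)^\tr p=(Q^S)^\tr v$ for a vector $v$ with $0\le v_i\le Bg_i$, so this difference has norm $o(\sqrt n)$.

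\emph{Step 3: the last estimate in \eqref{eq:p}.} For $i\notin X$ let $b_i^X=p_i^Xd/\kappa_i^X\in[0,B/\delta]$. By Step 2 and \eqref{eq:Q}, there is a non-random sequence $\eta_N\to0$ such that $\sum_{i\notin X}|b_i^X-1|\le\eta_NN$ when $X=S$. Put $\eta_N'=|\log\eta_N|^{-1/2}$. Fix a set $X$ with $|X|\le Cn$, and condition on the edges within its complement. By \eqref{eq:chernoff},
\[
\PP\Big(\sum_{i\notin X}|b_i^X-1|\le\eta_NN\ \text{ and }\sum_{i\notin X,\,j\in X}|b_i^X-1|w_{ij}\ge\eta_N'nd\Big)\le\Big(\frac{eC\eta_N}{\eta_N'}\Big)^{\eta_N'nd\delta/B}.
\]
The logarithm of the right side, divided by $nd$, tends to $-\infty$. We take a union bound over $X$, and discard a further event of probability at most $e^{-And}$. On what remains, $\sum_{i\in U,j\in S}|b_i^S-1|w_{ij}=o(nd)$. Since $dp_iP_{ij}=b_i^S(\kappa_i^S/\kappa_i)w_{ij}$, the last sum in \eqref{eq:p} is at most
\[
o(nd)+\frac B\delta\sum_{i\in U}g_i\,e(\{i\},S)+e(S,S).
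\]
This is $o(nd)$, by \eqref{eq:g}, (c) and the bound $e(\{i\},S)\le4dg_i$.
\end{proof}

\subsection{The Reduced Dynamics}

\begin{proof}[Proof of Theorem \ref{thm:red}(i) and (ii)]
We show that both properties hold on $\Omega_N'$ for large $N$. This suffices, because $A$ is arbitrary.

Let $\bar u_U$ be the mean of $\{u_i\}_{i\in U}$, so that $\norm{\bar u_U-\bar u}=O(1/J)$. Put $x_i=u_i-\bar u_U$ and $V^2=\sum_{i\in U}\norm{x_i}^2$. Since $\sum_{i\in U}x_i=0$, equation \eqref{eq:dyn} gives
\[
\frac12\frac{d}{dt}V^2\le\big(\mathrm{Lip}(G)-J+J\norm{Q-\Pi}\big)V^2+J\Delta\norm gV.
\]
By \eqref{eq:g} and \eqref{eq:Q}, it follows that for all $t\ge0$,
\begin{equation}\label{eq:V}
V(t)\le\Delta\sqrt Ne^{-Jt/2}+o(\sqrt n).
\end{equation}
Let $Z=\sum_ip_i$ and $\hat c=Z^{-1}\sum_ip_iu_i$. By \eqref{eq:p}, $J/Z=(1+o(1))/n$, and $\norm{\hat c-\bar u}=o(1)$ for all $t\ge0$. Differentiating,
\[
\frac{d\hat c}{dt}=\frac1Z\sum_{i\in U}p_iG(u_i)+\frac JZ\sum_{j\in U}(Q^\tr p-p)_j\,x_j+\frac JZ\sum_{j\in S}\sum_{i\in U}p_iP_{ij}\,x_j.
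\]
The first term is $G(\bar u_U)+O(V/\sqrt N)$. By \eqref{eq:p} and the Cauchy--Schwarz inequality, the second is $O(V/\sqrt n)$. Applying \eqref{eq:p} to the third term, and using \eqref{eq:V} and (b), we obtain
\begin{equation}\label{eq:chat}
\frac{d\hat c}{dt}=G(\hat c)+\frac1{nd}\sum_{j\in S}\sigma_j(u_j-\hat c)+o(1)+O\big(\sqrt Je^{-Jt/2}\big).
\end{equation}
Let $t_0=2J^{-1}\log J$. For $t\ge t_0$ we have $d\hat c/dt=O(1)$ and $V^2=o(n)$.

We next show that the particles of $S\setminus R$ follow $\hat c$. Put $F(t)=\sum_{j\in S\setminus R}\norm{u_j-\hat c}$. For almost every $t\ge t_0$,
\[
\dot F\le O(n)-JF+J\sum_{j\in S\setminus R}\sum_kP_{jk}\norm{u_k-\hat c}.
\]
Fix $\eta>0$. The set $X_t=S\cup\{k:\norm{u_k(t)-\hat c(t)}>\eta\}$ has size $O(n)$. The double sum is at most $\eta|S|+\Delta\,e(X_t,X_t)/(\delta d)$, which is at most $\eta Cn+o(n)$ by (c). As $\eta$ is arbitrary, $F(t)=o(n)$ for $t\ge2t_0$. Together with \eqref{eq:V}, this proves (i).

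It also shows that, for $t\ge2t_0$ and fixed $\eta$, only $o(n)$ particles of $S\setminus R$ are further than $\eta$ from $\hat c$. By (b), the contribution of $S\setminus R$ to \eqref{eq:chat} is then $o(1)$. Thus the residual
\[
\chi(t)=\frac{d\hat c}{dt}-G(\hat c)-\frac1{nd}\sum_{j\in R}\sigma_j(u_j-\hat c)
\]
is $o(1)$ for $t\ge2t_0$. On $[0,2t_0]$ it is $O(\sqrt J)$, and $t_0\sqrt J\to0$. Define $c(t)=\hat c(t)+\int_t^{2t_0}\chi(t')\,dt'$ for $t\le2t_0$, and $c=\hat c$ afterwards. Then $\sup_t\norm{c-\hat c}=o(1)$. Since $M=O(1)$, the path $c$ satisfies (ii).
\end{proof}

\subsection{The Cost of the Pacemakers and the Upper Bound}

Put $\theta_0=\log(1+\ell-\beta)$ and $\theta_1=\log(1+\ell)$.

\begin{lemma}\label{lem:cost}
Let $x,\eta>0$. Let $\mathcal{E}$ be the event that there are disjoint sets $R_0,R_1\subseteq R$, and a set $X$ with $|X|\le\eta n$, such that every $j\in R_1$ has an input from $(R\cup X)\setminus\{j\}$ and
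\[
\theta_0\sigma(R_0)+\theta_1\sigma(R_1)\ge xnd.
\]
Then $\limsup_N\,(nd)^{-1}\log\PP(\mathcal{E})\le-x+\eta$.
\end{lemma}

\begin{proof}
Take $A>x$. On $\Omega_N$ we have $|R|\le Cn$ and $e(R,R)=o(nd)$. We may therefore replace $\sigma(R_k)$ by $e(I_N\setminus R,R_k)$, at the price of an error $o(nd)$. Fix candidates for the four sets $R,R_0,R_1,X$, with $|R|=s\le Cn$.

By \eqref{eq:bin}, a given row has $\kappa_j\le\delta d$ with probability at most $e^{-(\ell-o(1))d}$. If it must also have an input from $(R\cup X)\setminus\{j\}$, a union bound over that input gives a further factor $\rho|R\cup X|=O(d/J)\le e^{-(\beta-o(1))d}$. The rows in $R$ thus meet their requirements with probability at most
\[
\exp\big(-\ell ds-\beta d|R_1|+o(nd)\big).
\]
The other rows are independent of these. By the exponential Markov inequality, they satisfy $\sum_k\theta_k\,e(I_N\setminus R,R_k)\ge(x-o(1))nd$ with probability at most
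\[
\exp\big(-xnd+(\ell-\beta)d|R_0|+\ell d|R_1|+o(nd)\big).
\]
By \eqref{eq:count}, the number of candidates with $|R|=s$ is at most $J^se^n3^se^{\eta nd}=\exp(\beta ds+\eta nd+o(nd))$. The product of these three quantities is
\[
\exp\big(-(x-\eta)nd-(\ell-\beta)d\,(s-|R_0|-|R_1|)+o(nd)\big).
\]
Since $\ell>\beta$, summing over $s$ proves the lemma.
\end{proof}

Taking $R_0=R$ and $R_1=X=\emptyset$, and letting $\eta\to0$, gives \eqref{eq:tail}. This completes the proof of Theorem \ref{thm:red}.

\begin{proof}[Proof of \eqref{eq:ub}]
Let $0<x<\inf_FH$. The set $\{H\le x\}$ is compact and disjoint from $F$. Hence there are $T\geq1$ and $\eta_0>0$ such that no path in $F$ is within $\eta_0$, uniformly on $[0,T]$, of a path in $\{H\le x\}$. Fix $\delta$. Let $\eta\in(0,1)$ be small, and put $\epsilon=\eta^3/T^2$. By Theorem \ref{thm:red}, we may restrict to the event $\mathcal{G}_N\cap\{M\le x/\theta_0\}$. Let $c$ be the path in \eqref{eq:red}, and note that $\dot c$ is bounded independently of $N$ and $\eta$. Define
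\[
X=\Big\{i\notin R:\int_\epsilon^T\norm{u_i-\bar u}\,dt>\eta\Big\}.
\]
By Theorem \ref{thm:red}(i) and the Cauchy--Schwarz inequality, $|X|\le\eta n$.

Let $R_0=\{j:\kappa_j=1\}$, and let $R_1$ be the set of $j\in R$ that have an input from $(R\cup X)\setminus\{j\}$. Any other $j\in R$ satisfies $\dot u_j=G(u_j)+J_j(v_j-u_j)$, where $J_j\ge J/2$ and $v_j$ is an average of trajectories from outside $R\cup X$. For such $j$, almost everywhere,
\[
\frac{d}{dt}\norm{u_j-c}\le O(1)+J_j\big(\norm{v_j-c}-\norm{u_j-c}\big).
\]
Integrating, $\int_0^T\norm{u_j-c}\,dt\le\int_0^T\norm{v_j-c}\,dt+O(1/J)=O(\eta)+o(1)$.

For $k=0,1$, let $m_k=\sigma(R_k)/(nd)$. Let $y_k$ be the average of $\{u_j\}_{j\in R_k}$ with weights $\sigma_j$, or any element of $\mathcal{Y}_k$ if $R_k$ is empty. Clearly $y_0\in\mathcal{Y}_0$. Also $y_1\in\mathcal{Y}_1$, because \eqref{eq:dyn} is itself a network of the form \eqref{eq:net}. We have shown that $c$ satisfies the integrated form of \eqref{eq:Psi} on $[0,T]$, up to an error $O(\eta)+o(1)$. For small $\eta$, Gronwall's inequality places $\bar u$ within $\eta_0$ of $\Psi(m_0,y_0,m_1,y_1)$ on $[0,T]$.

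Therefore $\bar u\in F$ implies that $m_0\log(2-\beta)+m_1\log2>x$. In that case
\[
\theta_0m_0+\theta_1m_1\ge x\min\Big\{\frac{\theta_0}{\log(2-\beta)},\frac{\theta_1}{\log2}\Big\}.
\]
We apply Lemma \ref{lem:cost}, and let $\eta\to0$, then $\delta\to0$, and finally $x\to\inf_FH$.
\end{proof}

\subsection{The Lower Bound}

Every edge of \eqref{eq:dyn} acts on the time scale $1/J$, whereas the rates in \eqref{eq:net} are of order one. Our first task is to build slow rates from fast edges. We use a ladder of length $L=O(\log J)$ that halves a signal at each rung.

Let $\{z_a\}_{a\in\mathcal{A}_1}$ solve \eqref{eq:net}. Fix $T$, a number $r_*>\max_a\sum_br_{ab}$ and an integer $K\ge1$. Let $L$ be the integer such that $r:=2^{1-L}J/5\in[r_*,2r_*)$. Put $K_{ab}=\lfloor Kr_{ab}/r\rfloor$ for $b\ne a$, and $K_{aa}=K-\sum_{b\ne a}K_{ab}\ge0$.

\begin{lemma}\label{lem:ladder}
Let $\mathcal{B}_{a,k}$, for $a\in\mathcal{A}_1$ and $0\le k\le L$, be disjoint nonempty sets of particles. Suppose that the particles of $\mathcal{B}_{a,k}$ start within $\eta$ of $z_a(0)$. Suppose also that, apart from its loop, each of them has exactly the following inputs:
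\begin{itemize}
\item if $k=0$, one from $\mathcal{B}_{a,1}$;
\item if $0<k<L$, one from $\mathcal{B}_{a,0}$ and one from $\mathcal{B}_{a,k+1}$;
\item if $k=L$, $K_{ab}$ from $\mathcal{B}_{b,0}$, for each $b\in\mathcal{A}_1$.
\end{itemize}
Then $\sup_{t\le T}\norm{u_j-z_a}\le C_T(\eta+1/K)+o(1)$ for all $j\in\mathcal{B}_{a,0}$, where $C_T$ does not depend on $\eta$, $K$ or $N$.
\end{lemma}

\begin{proof}
These particles form an autonomous system. Its linear part generates a Markov semigroup, which contracts the maximum norm. By Duhamel's formula and Gronwall's inequality, moving the initial states by $\eta$ moves the solution by at most $\eta e^{\mathrm{Lip}(G)t}$. We may thus assume that $\eta=0$. All particles of $\mathcal{B}_{a,k}$ then share one trajectory $v_{a,k}$, and
\begin{align*}
\dot v_{a,0}&=G(v_{a,0})+\tfrac J2(v_{a,1}-v_{a,0}),\\
\dot v_{a,k}&=G(v_{a,k})+\tfrac J3(v_{a,0}+v_{a,k+1}-2v_{a,k}),\qquad0<k<L,\\
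\dot v_{a,L}&=G(v_{a,L})+\tfrac J{K+1}\textstyle\sum_bK_{ab}(v_{b,0}-v_{a,L}).
\end{align*}
The differences $D_k=v_{a,k+1}-v_{a,k}$ start at zero and satisfy
\[
\dot D_0=\tfrac J3D_1-\tfrac{5J}6D_0+O(1),\qquad\dot D_k=\tfrac J3D_{k+1}-\tfrac{2J}3D_k+O(1)\quad(0<k<L-1).
\]
Hence $\sup_t\norm{D_k}\le\frac12\sup_t\norm{D_{k+1}}+O(1/J)$. Since $\norm{D_{L-1}}\le\Delta$ and $2^L$ is of order $J$, we get $\norm{v_{a,k}-v_{a,0}}=O(2^k/J)$.

Let $\pi_0=2$, let $\pi_k=3\cdot2^{-k}$ for $0<k<L$, and let $\pi_L=2^{1-L}(K+1)/K$. Then $\sum_k\pi_k\to5$ and $\sum_k\pi_k\norm{v_{a,k}-v_{a,0}}=O(L/J)$. The coupling terms telescope:
\[
\sum_k\pi_k\big(\dot v_{a,k}-G(v_{a,k})\big)=2^{1-L}J\sum_b\frac{K_{ab}}K(v_{b,0}-v_{a,0}).
\]
The averages $\tilde z_a=\sum_k\pi_kv_{a,k}/\sum_k\pi_k=v_{a,0}+o(1)$ therefore satisfy
\[
\frac{d\tilde z_a}{dt}=G(\tilde z_a)+\sum_{b\ne a}\frac{rK_{ab}}K(\tilde z_b-\tilde z_a)+o(1).
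\]
As $|rK_{ab}/K-r_{ab}|\le2r_*/K$, the lemma follows from Gronwall's inequality.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lb}]
Since $\Psi$ is continuous, it suffices to bound the probability of a neighborhood of $c_*=\Psi(m_0,y_0,m_1,y_1)$ for a dense set of parameters. We may thus assume that
\[
m_ky_k=\sum_{a\in\mathcal{A}_k}\mu_az_a,\qquad m_k=\sum_{a\in\mathcal{A}_k}\mu_a,\qquad\mu_a>0\qquad(k=0,1).
\]
Here $\mathcal{A}_0$ and $\mathcal{A}_1$ are disjoint finite sets, $z_a(t)=\phi_t(z_a(0))$ with $z_a(0)\in\mathcal{K}$ for $a\in\mathcal{A}_0$, and $\{z_a\}_{a\in\mathcal{A}_1}$ solves \eqref{eq:net}. Put $\nu_a=2-\beta$ on $\mathcal{A}_0$ and $\nu_a=2$ on $\mathcal{A}_1$, and let $s_a=\lfloor\mu_an/\nu_a\rfloor$. Fix $T$, $K$, $\eta$ and $\epsilon$.

Since $z_a(0)$ is in the support of $\lambda$, there are disjoint pools of particles $\mathcal{P}_a$, each of size proportional to $N$, whose members start within $\eta$ of $z_a(0)$. For $a\in\mathcal{A}_1$ and $1\le k\le L$, remove from $\mathcal{P}_a$ a fixed set $\mathcal{B}_{a,k}$ of size $n'=\lceil n/(\log J)^2\rceil$. These sets contain $O(n/\log J+\log J)=o(n)$ particles in all, by \eqref{eq:scaling}.

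Now choose, for every $a\in\mathcal{A}_0\cup\mathcal{A}_1$, a set $\mathcal{B}_{a,0}\subseteq\mathcal{P}_a$ of size $s_a$. Let $\mathcal{B}$ be the union of all the sets $\mathcal{B}_{a,k}$. Consider the following three events, which concern disjoint sets of edges and so are independent.
\begin{itemize}
\item[(E1)] For $a\in\mathcal{A}_0$, the particles of $\mathcal{B}_{a,0}$ have no inputs except their loops. The other particles of $\mathcal{B}$ have the inputs listed in Lemma \ref{lem:ladder}.
\item[(E2)] For every $a$, $\ e(I_N\setminus\mathcal{B},\mathcal{B}_{a,0})=\lfloor\mu_and\rfloor$.
\item[(E3)] Every particle outside $\mathcal{B}$ has more than $\delta d$ inputs from outside $\mathcal{B}$.
\end{itemize}
We have $(1-\rho)^N=e^{-(1+o(1))d}$ and $\rho n'\ge e^{-(\beta+o(1))d}$. A row that needs $k$ inputs besides its loop thus meets its requirement with probability at least $e^{-(1+k\beta+o(1))d}$. Therefore
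\[
\log\PP(\mathrm{E1})\ge-d\sum_{a\in\mathcal{A}_0}s_a-(1+\beta)d\sum_{a\in\mathcal{A}_1}s_a-o(nd)=-d\sum_as_a(\nu_a-1+\beta)-o(nd).
\]
The variables in (E2) are independent binomials with means $(1+o(1))ds_a$. Since $\rho\to0$, Stirling's formula gives
\[
\log\PP(\mathrm{E2})=-d\sum_as_a(\nu_a\log\nu_a-\nu_a+1)+o(nd).
\]
By \eqref{eq:bin} and the fact that $\ell>\beta$, $\ \log\PP(\mathrm{E3})\ge-2Ne^{-(\ell-o(1))d}=-o(n)$.

When all three events occur, $R=\mathcal{B}$, and so $\mathcal{B}_{a,0}=R\cap\mathcal{P}_a$. Different choices of the sets $\mathcal{B}_{a,0}$ therefore give disjoint events. The number of choices is at least
\[
\prod_a(|\mathcal{P}_a|/s_a)^{s_a}=\exp\Big(\beta d\sum_as_a+o(nd)\Big).
\]
Hence the union $\mathcal{E}_N$ of these events satisfies
\[
\log\PP(\mathcal{E}_N)\ge-d\sum_as_a\nu_a\log\nu_a-o(nd)=-nd\big(m_0\log(2-\beta)+m_1\log2+o(1)\big).
\]
If $A$ is large enough, the same bound holds for $\mathcal{E}_N\cap\Omega_N\cap\mathcal{G}_N$.

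On this last event, $\sigma(\mathcal{B}_{a,0})=\mu_and+O(n)$. The other members of $R$ number $o(n)$, so they have $o(nd)$ efferent edges by Lemma \ref{lem:graph}(b). On $[0,T]$, the particles of $\mathcal{B}_{a,0}$ stay within $O(\eta+1/K)+o(1)$ of $z_a$. This is Lemma \ref{lem:ladder} when $a\in\mathcal{A}_1$, and it is immediate when $a\in\mathcal{A}_0$. By Theorem \ref{thm:red}(ii) and Gronwall's inequality,
\[
\sup_{t\le T}\norm{\bar u(t)-c_*(t)}\le C'_T(\epsilon+\eta+1/K)+o(1),
\]
where $C_T'$ does not depend on $\epsilon$, $\eta$ or $K$. Given a neighborhood of $c_*$, we first choose $T$, and then $\epsilon$, $\eta$ and $K$, so that this bound places $\bar u$ in it. This proves \eqref{eq:lb}, and completes the proof of Theorem \ref{thm:ldp}.
\end{proof}

\end{document}
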